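# A sharp threshold for the Gaussian approximation in robust sigma point Kalman filtering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust sigma point Kalman filters solve a relative entropy minimax game in which the center of the ambiguity set is replaced, at every step, by a Gaussian density. We determine when this replacement is harmless over long horizons. We treat detectable linear models perturbed by nonlinearities bounded by $\delta$, data with bounded residuals, and a filter started at an attracting steady state whose risk sensitivity parameter is below the $H_\infty$ limit. If the steady covariance is the smallest solution of the corresponding Riccati equation, the filter stays within $O(\delta)$ of the exact minimax filter for all time. Otherwise, a sinusoid of amplitude $\delta$ in the dynamics separates the two least favorable posteriors by an amount independent of $\delta$ within $O(\log(1/\delta))$ steps. For stable scalar models an explicit critical tolerance divides the two cases. For linear stable scalar models, priors that are Gaussian up to a bounded nonconstant random shift, and data of finite power, we also describe the exact filter globally. Below the critical tolerance it converges to the robust Kalman filter. Above it, in time average, the least favorable density approaches a mixture of two Gaussians and stays away from every Gaussian.

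## 1 Introduction

Sigma point filters estimate the state of a nonlinear system by propagating a Gaussian density [2]. When the model is uncertain, Levy and Nikoukhah [3, 4] proposed to compute each estimate from a minimax game in which nature chooses a model within a relative entropy tolerance $c$ of the nominal one. For linear Gaussian models the solution is a Kalman filter with an enlarged covariance.

Yi and Zorzi [1] carried this game over to nonlinear models. They replace the center of the ambiguity set by a sigma point Gaussian, solve the resulting game, and argue by induction that the least favorable densities remain approximately Gaussian over the whole horizon. The minimax interpretation of their filter rests on this argument, which does not control how the approximation errors accumulate.

For the Bayes filter, such errors are forgotten under suitable assumptions. The Kalman filter forgets a non-Gaussian prior [5], and Del Moral and Gerber [6] recently obtained time-uniform bounds for linearized Kalman filters with an injective observation matrix. Dey and Charalambous [7] proved forgetting results for risk-sensitive filters with a fixed parameter. The minimax game is different, because its parameter is recomputed at each step from the current non-Gaussian density. The convergence results for robust Kalman filters in [8, 9] assume Gaussian densities and a small tolerance. The certificate of Jang et al. [10] bounds the error of a Wasserstein extended Kalman filter, but does not compare it with the solution of the nonlinear game.

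In this paper we compare the robust sigma point filter with the exact solution of the game. The model is linear up to bounded terms of size $\delta$, the data have bounded residuals, and the filter starts at an attracting steady state below the $H_\infty$ limit. We show that the approximation is valid uniformly in time if and only if the steady covariance is the *smallest* fixed point of a risk-sensitive Riccati map (Theorems 1 and 2). The covariance recursion does not reveal the failure: in the scalar case it converges for every $c$.

Our second contribution describes what replaces the Gaussian solution. For stable scalar linear models above an explicit tolerance, any bounded nonconstant random shift of a Gaussian prior, however small, grows into a persistent two-component mixture (Theorem 3). Thus even the linear robust Kalman filter is, in that regime, an unstable solution of its own game.

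Section 2 formulates the problem. Section 3 studies the exact filter, and Section 4 compares it with the sigma point filter. Section 5 treats scalar models, and Section 6 concludes.

*Notation.* $|\cdot|$ is the Euclidean or the induced norm, and $|x|_W^2=x^\top Wx$. $\mathcal D(p,q)$ is the relative entropy of $p$ with respect to $q$, and $\|\cdot\|_{\rm TV}$ is the total variation distance. The constants in $\lesssim$ and $O(\cdot)$ do not depend on time, on $\delta$ or on the data. They do not depend on the residual bound $K$ unless we say so. The *entropy inequality* is $\mathbb E_pF\le\mathcal D(p,q)+\log\mathbb E_qe^F$, with equality only for $p\propto e^Fq$.

## 2 Problem Formulation

The nominal model is
$$x_{t+1}=Ax_t+f_1(x_t)+Bv_t,\qquad y_t=Cx_t+h_1(x_t)+Dv_t. \tag{1}$$
Here $x_t\in\mathbb R^n$, $v_t$ is normalized white Gaussian noise, $BD^\top=0$, $Q=BB^\top>0$ and $R=DD^\top>0$. The pair $(A,C)$ is detectable. The maps $f_1,h_1$ are Borel and bounded in norm by $\delta\le1$; they may be discontinuous. We put $S=C^\top R^{-1}C$ and write $\psi(y|x)$ for the nominal measurement density.

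Let $\pi_t$ be the least favorable prior at time $t$, and let $p(x,y)=\pi_t(x)\psi(y|x)$. Before any approximation, the game of [1] with constant tolerance $c>0$ is
$$\min_g\ \max_{\mathcal D(\tilde p,p)\le c}\ \mathbb E_{\tilde p}|x-g(y)|^2, \tag{2}$$
where $\tilde p$ ranges over joint densities. As in [3, 11], we look for a solution of exponential form:
$$g_\theta(y)=\arg\min_z\int e^{\theta|x-z|^2/2}p(x,y)\,dx,\qquad \tilde p_\theta=\frac{e^{\theta|x-g_\theta(y)|^2/2}\,p}{M(\theta)},\qquad k(\theta)=\mathcal D(\tilde p_\theta,p). \tag{3}$$
Proposition 1 shows that a root $\theta_t$ of $k(\theta)=c$ gives the unique saddle point. The *exact filter* returns $g_t=g_{\theta_t}(y_t)$ and continues with
$$\nu_t(x)=Z_t^{-1}e^{\theta_t|x-g_t|^2/2}\psi(y_t|x)\pi_t(x),\qquad \pi_{t+1}=\int\mathcal N(Ax+f_1(x),Q)\,\nu_t(x)\,dx, \tag{4}$$
where $Z_t$ normalizes the least favorable posterior $\nu_t$.

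For $\Pi>0$ define $\Pi^+=(\Pi^{-1}+S)^{-1}$, $L(\Pi)=\Pi^+C^\top R^{-1}$ and
$$\gamma(\Pi,\theta)=\tfrac12\big[\log\det(I-\theta\Pi)+\operatorname{tr}\big((I-\theta\Pi)^{-1}-I\big)\big],\qquad \mathcal R_\theta(\Pi)=A(\Pi^{-1}+S-\theta I)^{-1}A^\top+Q.$$
The map $\mathcal R_\theta$ is defined when $\Pi^{-1}+S-\theta I>0$. Let $\vartheta(\Pi)$ be the positive root of $\gamma(\Pi^+,\theta)=c$, which is smooth in $\Pi$. In the linear Gaussian case, the covariance of the exact filter evolves by $G(\Pi)=\mathcal R_{\vartheta(\Pi)}(\Pi)$.

The *robust sigma point filter* [1] starts each step from $\pi_t^a=\mathcal N(\hat x_t,P_t)$. A sigma point update gives $\hat x_{t|t}$ and $P_{t|t}$. The filter then solves $\gamma(P_{t|t},\theta_t^a)=c$, sets
$$\nu_t^a=\mathcal N\big(\hat x_{t|t},(P_{t|t}^{-1}-\theta_t^aI)^{-1}\big),$$
and obtains $\pi^a_{t+1}$ by a sigma point prediction. We allow any rule with finitely many points whose means and covariances are exact for affine maps, such as the unscented, cubature and Gauss–Hermite rules. For covariances in a compact set, each computed moment is then within $O(\delta)$ of its value for $f_1=h_1=0$.

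The $H_\infty$ limit of the linear part is
$$\theta_\infty=\inf\frac{\sum_{t=1}^T\big(|u_t-Au_{t-1}|^2_{Q^{-1}}+|u_t|_S^2\big)}{\sum_{t=1}^T|u_t|^2}, \tag{5}$$
where the infimum is over all $T$ and all nonzero paths with $u_0=0$. Detectability gives $\theta_\infty>0$.

**Assumption 1.** $P$ is a fixed point of $G$ at which the derivative of $G$ has spectral radius less than one, and $\bar\theta:=\vartheta(P)<\theta_\infty$. Both filters start from $\mathcal N(\hat x_0,P)$.

We will see that $\bar\theta\le\theta_\infty$ always holds, so the strict inequality excludes only a borderline case.

**Definition 1.** Let $K\ge1$ and $N\le\infty$. The data are *$K$-admissible on $[0,N]$* if there is a path $x_t^\circ$ on this interval such that $|x_0^\circ-\hat x_0|$, $|x^\circ_{t+1}-Ax_t^\circ|$ and $|y_t-Cx_t^\circ|$ are all at most $K$.

## 3 The exact minimax filter

### A. One step of the game

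**Lemma 1.** Let $\rho\propto e^\chi\mathcal N(0,I_d)$ with $|\chi(\zeta)|\le\alpha+\beta|\zeta|$, and let $\mathcal D=\mathcal D(\rho,\mathcal N(0,I_d))$. With absolute constants,
$$\sqrt{\mathcal D}\lesssim\alpha+\beta\sqrt d,\qquad \mathcal D\lesssim\alpha+\beta\sqrt d+\beta^2 .$$
The total variation and 2-Wasserstein distances between $\rho$ and $\mathcal N(0,I_d)$ are at most $\sqrt{2\mathcal D}$.

*Proof.* The last statement consists of the inequalities of Pinsker and Talagrand [14]. By Jensen's inequality, $\mathcal D\le\mathbb E_\rho\chi-\mathbb E\chi$. The right side is at most $2\alpha+\beta(2\sqrt d+\sqrt{2\mathcal D})$, which gives the second bound. The variable $\chi/(\alpha+\beta\sqrt d)$ is bounded by $1+|\zeta|/\sqrt d$, so it is sub-Gaussian with an absolute constant. The entropy inequality then gives $\mathbb E_\rho\chi-\mathbb E\chi\lesssim(\alpha+\beta\sqrt d)\sqrt{\mathcal D}$, and the first bound follows. ∎

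**Proposition 1.** Put $\tilde y=y-Cm$ and $\ell(y)=m+L(\Pi)\tilde y$. Suppose that
$$p(x,y)\propto\mathcal N(x;m,\Pi)\,\mathcal N(y;Cx,R)\,e^{\chi(x,y)},\qquad|\chi|\le\beta(1+|x-m|+|\tilde y|),$$
and let $0<\theta<1/\lambda_{\max}(\Pi^+)$.

(a) The objects in (3) are well defined. The value $k(\theta)$ is continuous in $(\theta,\Pi,\chi)$, where $\chi$ converges pointwise with $\beta$ fixed. If $k(\theta)=c$, then $(g_\theta,\tilde p_\theta)$ is the unique saddle point of (2), up to null sets, and the root is unique.

(b) If $\chi$ is bounded below, a root exists in this interval.

(c) For small $\beta$, uniformly for $(\Pi,\theta)$ in a compact set,
$$k(\theta)=\gamma(\Pi^+,\theta)+O(\beta),\qquad g_\theta(y)=\ell(y)+O(\beta(1+|\tilde y|)).$$
Every estimator $g$ obeying the last bound has $\log\mathbb E_pe^{\theta|x-g(y)|^2/2}=\log M(\theta)+O(\beta)$.

*Proof.* Put $e=x-\ell(y)$ and $\tilde\Pi=(\Pi^{-1}+S-\theta I)^{-1}$. For $\chi=0$, the error $e$ is $\mathcal N(0,\Pi^+)$ and independent of $\tilde y$. Let $\mathbb E$ denote integration over this law of $e$. The offset $z=g_\theta(y)-\ell(y)$ minimizes the strictly convex, coercive function
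$$I(z)=\mathbb E\exp(\theta|e-z|^2/2+\chi).$$
Hence $z$ is the mean of $e$ given $y$ under $\tilde p_\theta$. This conditional law is $\mathcal N(-\theta\tilde\Pi z,\tilde\Pi)$ tilted by $e^\chi$.

(a) In this part constants may depend on $\beta$. Jensen's inequality and $I(z)\le I(0)$ give
$$\tfrac\theta2\big|z-\mathbb E_p[e|y]\big|^2\le\log\frac{I(0)}{\mathbb Ee^\chi}\lesssim1+|\tilde y|.$$
By Lemma 1, $|z|\lesssim1+|\tilde y|$, and the conditional second moment of $e$ under $\tilde p_\theta$ is $O(1+|\tilde y|^2)$. The marginal density of $y$ is at most a Gaussian times $e^{O(1+|\tilde y|)}$. The minimizer $z$ depends continuously on the parameters by strict convexity. Dominated convergence now shows that $M$, $V=\mathbb E_{\tilde p_\theta}|x-g_\theta(y)|^2$ and $k=\theta V/2-\log M$ are finite and continuous.

Suppose $k(\theta)=c$. By the entropy inequality, the risk of $g_\theta$ over the ambiguity set is at most $V$, with equality only at $\tilde p_\theta$. Under $\tilde p_\theta$, the conditional mean $g_\theta$ is the only minimizer. So the pair is the unique saddle point, and $\tilde p_\theta$ determines $\theta$.

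(b) The entropy inequality, applied to a small fixed multiple of $|e|^2$, gives $V\le\mathbb E_{\tilde p_\theta}|e|^2\lesssim1+k$, uniformly in $\theta$. Since $M\ge1$, we get $k\lesssim\theta(1+k)$, so $k(0+)=0$. If $\chi$ is bounded below, then $M\gtrsim\det(I-\theta\Pi^+)^{-1/2}$, which diverges at the right end of the interval. As $\log M\le\theta V/2\lesssim1+k$, so does $k$.

(c) By Lemma 1, $|(I+\theta\tilde\Pi)z|\lesssim\beta(1+|\tilde y|+|z|)$. For small $\beta$ this gives $|z|\lesssim\beta(1+|\tilde y|)$. For any offset obeying this bound, $\theta|e-z|^2/2+\chi$ differs from $\theta|e|^2/2$ by $O(\beta(1+|e|^2+|\tilde y|^2))$. Thus the normalizing constants and second moments differ by $O(\beta)$ from their values for $\chi=0$, where $k=\gamma(\Pi^+,\theta)$. ∎

### B. Propagation in time

Given the values $(\theta_t,g_t)$ of the exact filter, run (4) with $f_1=h_1=0$ but with these same values. Starting from $\mathcal N(m_0,\Pi_0)$, we obtain Gaussian priors $\mathcal N(m_t,\Pi_t)$ and posteriors $\mathcal N(\tilde m_t,\tilde\Pi_t)$:
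$$\begin{aligned}\tilde\Pi_t&=(\Pi_t^{-1}+S-\theta_tI)^{-1},&\tilde m_t&=\tilde\Pi_t(\Pi_t^{-1}m_t+C^\top R^{-1}y_t-\theta_tg_t),\\ \Pi_{t+1}&=A\tilde\Pi_tA^\top+Q,&m_{t+1}&=A\tilde m_t.\end{aligned} \tag{6}$$
With $\ell_t=m_t+L(\Pi_t)(y_t-Cm_t)$, we also have $\tilde m_t=\ell_t-\theta_t\tilde\Pi_t(g_t-\ell_t)$.

The associated Gaussian path $X$ is a backward Markov chain:
$$X_i=\tilde m_i+J_i(X_{i+1}-m_{i+1})+\Sigma_i^{1/2}\zeta_i,\qquad J_i=\tilde\Pi_iA^\top\Pi_{i+1}^{-1},\qquad \Sigma_i^{-1}=\tilde\Pi_i^{-1}+A^\top Q^{-1}A,$$
with independent standard Gaussian $\zeta_i$. Write $\pi_t=e^{\varphi_t}\mathcal N(m_t,\Pi_t)$. For $s<t$, the recursion (4) gives
$$e^{\varphi_t(x)}\propto\mathbb E\Big[\exp\Big(\varphi_s(X_s)+\sum_{i=s}^{t-1}d_i\Big)\,\Big|\,X_t=x\Big], \tag{7}$$
where, with $f_1$ and $h_1$ evaluated at $X_i$,
$$d_i=f_1^\top Q^{-1}(X_{i+1}-AX_i)-\tfrac12|f_1|^2_{Q^{-1}}+h_1^\top R^{-1}(y_i-CX_i)-\tfrac12|h_1|^2_{R^{-1}}.$$
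If $\varphi_0=0$, each $\varphi_t$ grows at most linearly, so Proposition 1 applies at every step.

The next result collects what we need about $\mathcal R_\theta$. Part (a) is classical in $H_\infty$ estimation [12].

**Proposition 2.** (a) If $\mathcal R_\theta$ has a fixed point, then $\theta\le\theta_\infty$. For $0\le\theta<\theta_\infty$ it has a smallest fixed point $P_{\min}(\theta)$, which is continuous and nondecreasing in $\theta$. The matrix $\tilde P_{\min}(\theta)=(P_{\min}(\theta)^{-1}+S-\theta I)^{-1}$ is strictly increasing.

(b) Let $\theta'<\theta''<\theta_\infty$. Suppose $Q\le\Pi_s\le P_{\min}(\theta'')$, and $0\le\theta_t\le\theta'$ for $t\ge s$. Then $Q\le\Pi_t\le P_{\min}(\theta'')$ for $t\ge s$, and
$$|J_iJ_{i+1}\cdots J_{t-1}|\lesssim\lambda^{t-i},\qquad s\le i<t,$$
for some $\lambda<1$. The constants depend only on the linear model, $\theta'$ and $\theta''$.

*Proof.* We use the identity
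$$u^\top\mathcal R_\theta(\Pi)^{-1}u=\min_v\big\{v^\top(\Pi^{-1}+S-\theta I)v+|u-Av|^2_{Q^{-1}}\big\}. \tag{8}$$
For $(\Pi,\theta)=(\Pi_t,\theta_t)$ the minimizer is $v=J_tu$. The map $\mathcal R_\theta(\Pi)$ is monotone in both arguments and is at least $Q$.

Iterate $\mathcal R_\theta$ from $\Pi_1=Q$. By (8), as long as the iteration is defined, $u^\top(\Pi_T^{-1}+S-\theta I)u$ is the minimum of the numerator of (5) minus $\theta$ times the denominator, over paths ending at $u$. For $\theta<\theta_\infty$ this is at least $(\theta_\infty-\theta)|u|^2$. The iterates are therefore defined, bounded and increasing, and they converge to the smallest fixed point. Conversely, any fixed point dominates the iterates, so these minima are nonnegative and $\theta\le\theta_\infty$. This proves (a), except for continuity.

The first claim of (b) follows from monotonicity. Put $\Delta_t=\Pi_t^{-1}-P_{\min}(\theta'')^{-1}$, so that $0\le\Delta_t\le Q^{-1}$. Use $v=J_tu$ as a trial point in (8) for the pair $(P_{\min}(\theta''),\theta'')$, and subtract. This gives
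$$\Delta_{t+1}\ge J_t^\top\big(\Delta_t+(\theta''-\theta')I\big)J_t .$$
Along $u_i=J_iu_{i+1}$, the numbers $a_i=u_i^\top\Delta_iu_i$ thus satisfy $a_{i+1}\ge(1+\epsilon)a_i$ for a fixed $\epsilon>0$, and also $a_{i+1}\ge(\theta''-\theta')|u_i|^2$. This proves (b).

Finally, the derivative of $\Pi^{-1}\mapsto\mathcal R_\theta(\Pi)^{-1}$ is $X\mapsto J^\top XJ$. By (b), the iteration from $Q$ converges uniformly for $\theta\le\theta'$, so its limit is continuous. ∎

We measure the departure of $\pi_t$ from Gaussianity by
$$\beta_t=\min_{b\in\mathbb R}\ \sup_x\frac{|\varphi_t(x)-b|}{K+|x-x_t^\circ|}.$$

**Proposition 3.** Suppose that, from time $s$ on, the data are $K$-admissible, the hypotheses of Proposition 2(b) hold, and $|m_i-x_i^\circ|+|\tilde m_i-x_i^\circ|\lesssim K$. If $\delta K$ is small enough, then for some integer $j_0\lesssim K$,
$$\beta_t\lesssim K\,2^{-(t-s)/j_0}\beta_s+\delta K .$$
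At time $t$ only the hypotheses on $\theta_i,\tilde m_i$ for $i<t$ and on $m_i$ for $i\le t$ are used.

*Proof.* Consider $j=t-s$ steps with $1\le j\lesssim K$. Write $\beta=\beta_s$ and $U_i=X_i-x_i^\circ$, and condition on $U_t=u$. Then $U_i=J_iU_{i+1}+O(K)+\Sigma_i^{1/2}\zeta_i$.

By Proposition 2(b), $U_s=a+v+\xi$. Here $|a|\lesssim K$, the term $v$ is linear in $u$ with $|v|\lesssim\lambda^j|u|$, and $\xi$ is a centered Gaussian vector whose covariance is bounded above and below. Stacking the noises in $\zeta\in\mathbb R^{jn}$, we also have
$$\Big|\sum_id_i\Big|\lesssim\delta\big(jK+|u|+\sqrt j\,|\zeta|\big). \tag{9}$$
Put $\Lambda(z)=\log\mathbb E\exp\varphi_s(x_s^\circ+z+\xi)$. Let $\mathbb E_\tau$ denote expectation under the law of $\zeta$ tilted by $\exp(\varphi_s(X_s)+\tau\sum_id_i)$. By (7),
$$\varphi_t(x_t^\circ+u)=\text{const}+\Lambda(a+v)+\int_0^1\mathbb E_\tau\sum_id_i\,d\tau .$$

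We first bound $\Lambda$. Its gradient is a bounded matrix times the tilted mean of $\xi$. Lemma 1 and a direct estimate give, for a constant $b$,
$$|\nabla\Lambda(z)|\lesssim\min\Big\{\beta(K+|z|),\ \sqrt{\beta(K+|z|)}+\beta\Big\},\qquad|\Lambda(z)-b|\lesssim\beta(K+|z|)+\beta^2 .$$
Use the gradient bound when $|v|\le\max(1,\beta)$, with its first form if $\beta\le1$ and its second form otherwise. Use the bound on $\Lambda$ for larger $|v|$. In all cases,
$$|\Lambda(a+v)-\Lambda(a)|\lesssim\beta K|v|\lesssim\beta K\lambda^j|u| .$$

For the integral, Lemma 1 bounds the square root of the relative entropy of the tilted law by $O((\beta+\delta j)(K+|u|))$. Together with (9), this gives
$$\mathbb E_\tau\Big|\sum_id_i\Big|\lesssim(\delta K+\delta\sqrt K\beta)(K+|u|).$$
Therefore $\beta_{s+j}\lesssim(K\lambda^j+\delta\sqrt K)\beta_s+\delta K$.

Choose $j_0$ to be a large multiple of $\log(2K)$. For small $\delta K$ we get $\beta_{s+j_0}\le\beta_s/2+O(\delta K)$, and $\beta_{s+j}\lesssim K\beta_s+\delta K$ for $j\le j_0$. Iterating proves the claim. ∎

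## 4 Validity of the sigma point approximation

Throughout this section Assumption 1 holds and $(m_0,\Pi_0)=(\hat x_0,P)$.

The matrix $\bar A=A(I-L(P)C)$ is Schur stable, because $P\ge\bar AP\bar A^\top+Q$. Define $\bar x_0=\hat x_0$ and $\bar x_{t+1}=\bar A\bar x_t+AL(P)y_t$. For admissible data, $|\bar x_t-x_t^\circ|\lesssim K$.

The map $G$ is a contraction near $P$ in a suitable norm. Hence, for small $\epsilon$, any sequences starting at $(\hat x_0,P)$ with
$$\Pi_{t+1}=G(\Pi_t)+O(\epsilon),\qquad m_{t+1}=\bar Am_t+AL(P)y_t+O\big(\epsilon(K+|y_t-Cm_t|)\big)$$
satisfy, uniformly in $t$,
$$\Pi_t=P+O(\epsilon),\qquad m_t=\bar x_t+O(\epsilon K). \tag{10}$$
Applied to the sigma point filter with $\epsilon=\delta$, this gives
$$P_t=P+O(\delta),\qquad\theta_t^a=\bar\theta+O(\delta),\qquad\hat x_t=\bar x_t+O(\delta K). \tag{11}$$
So the sigma point filter always stays near its steady state. The question is whether the exact filter does.

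### A. The smallest fixed point

**Theorem 1.** Suppose $P=P_{\min}(\bar\theta)$. There is $\epsilon_0>0$ with the following property. If $\delta K^3\le\epsilon_0$ and the data are $K$-admissible on $[0,N]$, where $N\le\infty$, then the exact filter is well defined on $[0,N]$ and
$$|g_t-\hat x_{t|t}|+|\theta_t-\theta_t^a|+\|\pi_t-\pi_t^a\|_{\rm TV}+\|\nu_t-\nu_t^a\|_{\rm TV}\lesssim\delta K^3 .$$
Moreover, the worst-case risk of the sigma point update in the exact game (2) exceeds the value of that game by $O(\delta K^3)$. The constants do not depend on $t$ or $N$.

*Proof.* Fix $\bar\theta<\theta'<\theta''<\theta_\infty$. Then $Q\le P\le P_{\min}(\theta'')$. We prove by induction that the game is solvable at time $t$, that $\theta_t\le\theta'$, that $\Pi_t$ lies in a fixed small neighborhood of $P$, and that
$$|m_t-\bar x_t|\le K,\qquad|\tilde m_t-\ell_t|\le K .$$

Assume these statements before time $t$, and those on $m_t,\Pi_t$ at time $t$. Since $\beta_0=0$, Proposition 3 gives $\beta_t\lesssim\delta K$. Thus Proposition 1 applies at time $t$ with $\beta\lesssim\delta K^2$. Because $\partial\gamma/\partial\theta>0$, parts (a) and (c) give a root, and
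$$\theta_t=\vartheta(\Pi_t)+O(\delta K^2),\qquad g_t=\ell_t+O(\delta K^3),\qquad\tilde m_t=\ell_t+O(\delta K^3).$$
By (6) and (10) with $\epsilon=\delta K^2$,
$$\Pi_{t+1}=P+O(\delta K^2),\qquad m_{t+1}=\bar x_{t+1}+O(\delta K^3).$$
The constants here are determined by the fixed bounds in the induction hypothesis. A small $\epsilon_0$ therefore closes the induction.

By Lemma 1, $\pi_t$ and $\nu_t$ are within $O(\delta K^2)$ in total variation of the Gaussian densities in (6). Comparison with (11) proves the displayed bound.

As a function of $y$, the sigma point update is within $O(\delta K^3(1+|\tilde y|))$ of $\ell(y)$. By Proposition 1(c) and the entropy inequality, its worst-case risk is at most $2(c+\log M(\theta_t))/\theta_t+O(\delta K^3)$. The first term is the value of the game. ∎

*Remark 1.* Data from (1) are admissible on $[0,N]$ with probability at least $1-\alpha$ for $K$ of order $\sqrt{\log((N+2)/\alpha)}$. The error in Theorem 1 is then $O(\delta\log^{3/2}((N+2)/\alpha))$, provided this quantity is small.

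### B. The other fixed points

Call a Borel map $\omega:\mathbb R^n\to\mathbb R^n$ with $|\omega|\le1$ *oscillating* if there are $r,b>0$ such that, for every unit vector $e$, every ball of radius $r$ contains a set of volume at least $b$ on which $e^\top\omega\ge b$. An example is $\omega(x)=n^{-1/2}(\sin x_1,\dots,\sin x_n)^\top$.

Define also
$$c_{\min}(\theta)=\gamma\big(P_{\min}(\theta)^+,\theta\big),$$
which is continuous and strictly increasing on $[0,\theta_\infty)$.

**Theorem 2.** Suppose $P\ne P_{\min}(\bar\theta)$. Let $h_1=0$ and $f_1=\delta\omega$ with $\omega$ oscillating. For every $K$ there are $\eta,\delta_0,N_0>0$ such that the following holds for $0<\delta\le\delta_0$ and $N=\lceil N_0\log(1/\delta)\rceil$. For all data that are $K$-admissible on $[0,N]$, the exact filter is well defined and
$$\max_{t\le N}\|\nu_t-\nu_t^a\|_{\rm TV}\ge\eta .$$

*Proof.* Constants may now depend on $K$ and $\omega$. Since $P\ge P_{\min}(\bar\theta)$ and the two differ, $c_{\min}(\bar\theta)<c$. Fix $\bar\theta<\theta'<\theta''<\theta_\infty$ with $c_{\min}(\theta'')<c$.

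*Step 1: existence.* Suppose $\varphi_t$ is bounded below. In the one-step version of (7), let $\bar X$ be the conditional mean of $X_t$ given $X_{t+1}=x$. Restrict $X_t$ to the part of the ball of radius $r$ about $\bar X$ where $\omega(X_t)^\top Q^{-1}(x-A\bar X)\ge0$. The probability of this set, and the value of $d_t$ on it, are bounded below independently of $x$. So $\varphi_{t+1}$ is bounded below. By Proposition 1(b) and induction, the exact filter exists at all times and all $\tilde\Pi_t$ are positive definite.

*Step 2: consequences of closeness.* Suppose, for a contradiction, that $\|\nu_t-\nu_t^a\|_{\rm TV}<\eta$ for all $t\le N$. Prediction then gives $\|\pi_t-\pi_t^a\|_{\rm TV}\lesssim\eta+\delta$.

Since the sensor is linear, $\nu_t^a$ is obtained from $\pi_t^a$ by the first formula in (4), with parameters $(\theta_t^a,\hat x_{t|t})$ and a normalizer $Z_t^a$ that is bounded above. Therefore
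$$\log\frac{\nu_t}{\nu_t^a}-\log\frac{\pi_t}{\pi_t^a}=\frac{\theta_t}2|x-g_t|^2-\frac{\theta_t^a}2|x-\hat x_{t|t}|^2-\log\frac{Z_t}{Z_t^a}.$$
By (11), $\pi_t^a$ and $\nu_t^a$ are bounded below on the unit ball about $x_t^\circ$. As $\eta+\delta\to0$, the left side is therefore uniformly small on a subset of half the volume of this ball. A quadratic polynomial that is small on such a set has small coefficients. We can thus fix $\eta$ and $\delta_0$ so that
$$\bar\theta/2\le\theta_t\le\theta',\qquad|g_t-x_t^\circ|\lesssim1,\qquad Z_t\lesssim1\qquad(t\le N). \tag{12}$$

*Step 3: the path energy cannot be too degenerate.* For $1\le T\le N$, put $u_t=x_t-x_t^\circ$. Unrolling (4) gives
$$Z_0\cdots Z_T=\int\exp\Big(-E_T(u)+\sum_{t<T}d_t\Big)du,\qquad E_T(u)=\tfrac12H_T(u)+\sum_{t\le T}b_t^\top u_t+O(T).$$
Here $|b_t|\lesssim1$, the last term does not depend on $u$, and
$$H_T(u)=|u_0|^2_{P^{-1}}+\sum_{t=1}^T|u_t-Au_{t-1}|^2_{Q^{-1}}+\sum_{t=0}^Tu_t^\top(S-\theta_tI)u_t .$$
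The form $H_T$ has bounded norm, and it is positive definite by Step 1 and (8). Let $\sigma_T$ be its least eigenvalue, with unit eigenvector $e=(e_0,\dots,e_T)$. We claim that
$$\sigma_T\gtrsim\delta^2/T. \tag{13}$$

We may assume that $\sigma_T$ is smaller than a fixed small constant. By (5) and (12), $H_T(u)\ge(\theta_\infty-\theta')|u|^2$ whenever $u_0=0$. Hence $|e_0|\gtrsim1$. Since $\theta_0=\bar\theta$, the first block of the eigenvalue equation is
$$(P^{-1}+S-\bar\theta I-\sigma_TI)\,e_0=A^\top Q^{-1}(e_1-Ae_0).$$
It follows that $|e_1-Ae_0|\gtrsim1$.

Choose the sign of $e$ so that $\sum_tb_t^\top e_t\le0$, and let $s>0$. Restrict the integral to paths with $|u_t-se_t|\le r$ for all $t$, and with
$$\omega(x_t)^\top Q^{-1}(e_{t+1}-Ae_t)\ge b\,|Q^{-1}(e_{t+1}-Ae_t)|\qquad(t<T).$$
These paths form a product set of volume at least $e^{-O(T)}$. On this set $E_T\le\sigma_Ts^2+O(T)$ and $\sum_td_t\ge b'\delta s-O(T)$, for a constant $b'>0$. By (12),
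$$b'\delta s-\sigma_Ts^2\le O(T).$$
Maximizing over $s$ proves (13).

*Step 4: the Gaussian part falls to the smallest branch.* The Gaussian path $X$ up to time $T$ has density proportional to $e^{-E_T}$. By (13), $X-x^\circ$ has mean $O(T^{3/2}\delta^{-2})$ and covariance $O(T\delta^{-2})$.

Condition on $X_0$. The recursion (6) then restarts at time $1$ with mean $AX_0$ and covariance $Q$. Mark its quantities with a superscript $0$. By monotonicity, $\tilde\Pi_t^0\le\tilde P_{\min}(\theta')$. The transition matrices of its mean are
$$A\tilde\Pi^0_t(\Pi^0_t)^{-1}=\Pi^0_{t+1}(J^0_t)^\top(\Pi^0_t)^{-1},$$
so their products decay exponentially by Proposition 2(b). In coordinates centered at $x^\circ$, the inputs of the mean recursion are bounded, by (12). Thus
$$\mathbb E[X_T-x_T^\circ\mid X_0]=\Psi_T(X_0-x_0^\circ)+O(1),\qquad|\Psi_T|\lesssim\lambda^T .$$
Averaging over $X_0$ yields
$$|\tilde m_T-x_T^\circ|\lesssim1+\lambda^TT^{3/2}\delta^{-2},\qquad\tilde\Pi_T\le\tilde P_{\min}(\theta')+O(\lambda^{2T}T\delta^{-2})I .$$
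Recall that $\tilde P_{\min}(\theta')<\tilde P_{\min}(\theta'')$. Hence there is $T_1\lesssim\log(1/\delta)$, independent of $N_0$, such that the hypotheses of Proposition 3 hold on $[T_1,N]$. We take $N_0$ large enough that $N>T_1$.

*Step 5: the non-Gaussian part is forgotten.* Given $X_{T_1}=x$, the precision matrix of the earlier states is a principal submatrix of $H_{T_1}$. It is therefore at least $\sigma_{T_1}I$, and their centered conditional mean is $O((\sqrt{T_1}+|x-x^\circ_{T_1}|)/\sigma_{T_1})$. Formula (7) with $s=0$, together with (13), gives $\beta_{T_1}\le\delta^{-O(1)}$.

For $N_0$ large, Proposition 3 now gives $\beta_N\lesssim\delta$. Proposition 1(c) at time $N$ yields
$$c=\gamma(\Pi_N^+,\theta_N)+O(\delta)\le c_{\min}(\theta'')+O(\delta).$$
For small $\delta$ this contradicts $c_{\min}(\theta'')<c$. ∎

*Remark 2.* Define the critical tolerance
$$c_*=\sup_{\theta<\theta_\infty}c_{\min}(\theta).$$
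If $c\ge c_*$, every steady state satisfying Assumption 1 falls under Theorem 2. If $c<c_*$, exactly one fixed point of $G$ has the form $P_{\min}(\bar\theta)$, and Theorem 1 applies to it whenever it attracts. It does attract for small $c$ in every dimension. Indeed, $G$ then tends in $C^1$, on compact sets, to the Kalman map $\mathcal R_0$, whose fixed point attracts by Proposition 2.

## 5 Scalar models

### A. The critical tolerance

Let $n=1$, $A=a\in(0,1)$ and $Q=q$, with a scalar sensor $C\ne0$. Negative $a$ reduces to this case by alternating signs. If $\kappa>1$ solves $\kappa-1-\log\kappa=2c$, then
$$G(\Pi)=\frac{a^2\kappa\Pi}{1+S\Pi}+q .$$
This map is increasing, concave and bounded. For every $c$ it has a unique fixed point $P$, which attracts globally and satisfies $G'(P)<1$.

The fixed points of $\mathcal R_\theta$ are the solutions $\Pi>q$ of
$$\theta=\frac1\Pi+S-\frac{a^2}{\Pi-q}.$$
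The right side increases up to $P_*=q/(1-a)$ and then decreases. By Proposition 2, its maximum $S+(1-a)^2/q$ equals $\theta_\infty$. Comparing $G(P_*)$ with $P_*$ shows that $P<P_*$ if and only if $c<c_*$, and $P>P_*$ if and only if $c>c_*$, where
$$c_*=\tfrac12(\kappa_*-1-\log\kappa_*),\qquad\kappa_*=\frac1a\Big(1+\frac{Sq}{1-a}\Big). \tag{14}$$
Thus Theorem 1 applies for every $c<c_*$, and Theorem 2 applies for every $c>c_*$.

The threshold can be small. For $a=0.95$, $q=1$ and $S=0.01$, we get $c_*\approx0.015$. For a model sampled with period $T_s$, where $a=1-\alpha T_s$, $q=q_0T_s$ and $S=S_0T_s$, we get $c_*\sim T_s^2(\alpha+S_0q_0/\alpha)^2/4$ as $T_s\to0$.

### B. The exact filter with a non-Gaussian prior

We now take $f_1=h_1=0$ and drop Assumption 1. The prior is
$$\pi_0=\int\mathcal N(u,\Pi_0)\,\mu(du),$$
where $\Pi_0>0$ and $\mu$ is a compactly supported probability measure that is not a point mass. Such priors come arbitrarily close to a Gaussian. Let $u_-<u_+$ be the endpoints of the support of $\mu$.

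Conditioning on $u$, in the manner of [13], gives
$$\pi_t=\int\mathcal N(m_t+\Phi_tu,\Pi_t)\,\mu_t(du),\qquad\mu_t(du)\propto e^{W_tu^2/2+b_tu}\mu(du). \tag{15}$$
Here $(m_t,\Pi_t)$ follows (6) with $m_0=0$. Completing the square gives
$$\Phi_{t+1}=a\Phi_t\frac{\tilde\Pi_t}{\Pi_t},\qquad W_{t+1}=W_t+\Phi_t^2\,\frac{\tilde\Pi_t-\Pi_t}{\Pi_t^2},\qquad\Phi_0=1,\quad W_0=0 .$$

**Theorem 3.** Suppose $\limsup_TT^{-1}\sum_{t<T}y_t^2\le K^2$, with $K\ge1$. For every $c>0$ the exact filter is well defined at all times.

(a) If $c<c_*$, then $\|\nu_t-\nu_t^a\|_{\rm TV}\to0$ exponentially, where $\nu_t^a$ belongs to the robust Kalman filter started from any Gaussian prior.

(b) If $c>c_*$, there are weights $\alpha_t\in[0,1]$ such that the mixtures
$$\hat\pi_t=\alpha_t\,\mathcal N(m_t+\Phi_tu_-,\Pi_t)+(1-\alpha_t)\,\mathcal N(m_t+\Phi_tu_+,\Pi_t)$$
satisfy $T^{-1}\sum_{t<T}\|\pi_t-\hat\pi_t\|_{\rm TV}\to0$. Moreover,
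$$\liminf_{T\to\infty}\frac1T\sum_{t<T}\ \inf_{m,\Pi}\|\pi_t-\mathcal N(m,\Pi)\|_{\rm TV}\ge\eta,$$
where $\eta>0$ depends on the model, $c$ and $K$, but not on $\mu$ or $\Pi_0$.

The hypothesis on the data holds almost surely under the nominal model.

*Proof.* Let $D_t=\Phi_t(u_+-u_-)$, and let $\bar m_t$ be the mean of $\pi_t$. Jensen's inequality and (15) give
$$-\frac{D_t^2}{2\Pi_t}\le\log\frac{\pi_t(x)}{\mathcal N(x;\bar m_t,\Pi_t)}\le\frac{D_t|x-\bar m_t|}{\Pi_t}.$$
So the game is solvable at every step, by Proposition 1(b).

Adjoin $u$ to $(x,y)$. The tilt in (3) does not involve $u$, so the relative entropy is still $c$. Given $(u,y)$, the state is Gaussian, with variance $\Pi_t^+$ under $p$ and $\tilde\Pi_t$ under $\tilde p$. The chain rule gives $c\ge\gamma(\Pi_t^+,\theta_t)$, that is,
$$\theta_t\le\vartheta(\Pi_t),\qquad\Pi_{t+1}\le G(\Pi_t). \tag{16}$$
For $t\ge1$ it follows that $\Pi_t$ lies in a fixed compact interval, and that $J_t\ge J_{\min}$ for a fixed $J_{\min}>0$.

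Put $\xi_t=\Phi_t/\Pi_t$. Then $\xi_{t+1}=J_t\xi_t$ and $J_t=(1-q/\Pi_{t+1})/a$. These relations give $\xi_t^2\tilde\Pi_t=\xi_{t+1}^2\Pi_{t+1}+(q/a)\xi_t\xi_{t+1}$. Summing the recursion for $W_t$, we obtain
$$W_T=\Pi_T\xi_T^2-\Pi_0\xi_0^2+\frac qa\sum_{t<T}\xi_t\xi_{t+1}. \tag{17}$$

(a) By (16), $\limsup\Pi_t\le P<P_*$. Hence $\limsup J_t<1$, and $\Phi_t\to0$ exponentially. Proposition 1(c), with constants now depending on $\mu$, gives
$$\theta_t=\vartheta(\Pi_t)+O(\Phi_t),\qquad g_t=\ell_t+O\big(\Phi_t(1+|y_t|+|m_t|)\big).$$
So $\Pi_t\to P$ exponentially. For some $\lambda<1$,
$$m_{t+1}=\bar Am_t+aL(P)y_t+O\big(\lambda^t(1+|y_t|+|m_t|)\big),\qquad\bar A=a(1-L(P)C).$$
The robust Kalman filter obeys a recursion of the same form. Since $|\bar A|<1$ and $y_t^2$ grows at most linearly, the two means differ by an exponentially small amount. Lemma 1 completes the proof.

(b) *Step 1: the normalizers are bounded.* Let $t\ge1$. The entropy inequality applied to the estimator $y/C$ shows that the value $V$ of the game is $O(1)$. By (16), $\log M(\theta_t)=\theta_tV/2-c\lesssim1$.

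Regard $Z_t$ as a function of $y_t=y$, so that $M(\theta_t)=\int Z_t(y)\,dy$. The function $\log Z_t(y)+y^2/(2R)$ is convex, because it is the minimum over $z$ of a function jointly convex in $(y,z)$. Thus $Z_t(y+v)\ge Z_t(y)e^{sv-v^2/(2R)}$ for some $s$ and all $v$. Integrating over $v$ gives
$$Z_t(y)\le\frac{M(\theta_t)}{\sqrt{2\pi R}}\lesssim1 .$$

*Step 2: the spread is bounded on average.* Write $Z_0\cdots Z_{T-1}=\int\bar Z_T(u)\,\mu(du)$. Here $\bar Z_T(u)$ is the same path integral started from $\mathcal N(u,\Pi_0)$, with the $\theta_t$ and $g_t$ held fixed. Its logarithm is quadratic in $u$, with second derivative $W_T$.

All tilting factors are at least one. Restricting the path to $|x_t|\le1$ therefore gives $\log\bar Z_T(u)\ge-O(K^2T)$ for large $T$, uniformly on $[u_-,u_+]$.

Let $\mu'$ be the equal mixture of $\mu$ conditioned on the first and on the last quarter of $[u_-,u_+]$, and let $u'$ be its mean. Then $\mathcal D(\mu',\mu)<\infty$ and $\operatorname{Var}\mu'\ge(u_+-u_-)^2/16$. The entropy inequality gives
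$$\log(Z_0\cdots Z_{T-1})\ge\log\bar Z_T(u')+\tfrac12W_T\operatorname{Var}\mu'-\mathcal D(\mu',\mu).$$
Combining this with Step 1, (17) and $J_t\ge J_{\min}$, we find
$$\limsup_T\frac1T\sum_{t<T}D_t^2\lesssim K^2, \tag{18}$$
with a constant independent of the prior.

*Step 3: the spread does not vanish.* Since $P>P_*$, the number $\bar J=(1-q/P)/a$ exceeds one. Because $P$ attracts globally, there are $\epsilon>0$ and an integer $j$ such that $J_t\ge(1+\bar J)/2$ whenever $t>j$ and $|\theta_i-\vartheta(\Pi_i)|\le\epsilon$ for $t-j\le i\le t$.

On the other hand, (18) gives $\sum_{t<T}\log J_t=\log(\xi_T/\xi_0)\le o(T)$, while $J_t\ge J_{\min}$. Hence the set of times with $|\theta_t-\vartheta(\Pi_t)|>\epsilon$ has lower density at least $2\varrho$, for some $\varrho>0$ independent of the prior.

By (18), we can choose $\bar D$ so that $\{t:D_t>\bar D\}$ has upper density at most $\varrho$. Let $s_t^2$ be the variance of $\Phi_tu$ under $\mu_t$. The continuity in Proposition 1(a), together with compactness, gives $\eta_1>0$ such that $D_t\le\bar D$ and $s_t<\eta_1$ imply $|\theta_t-\vartheta(\Pi_t)|\le\epsilon$. Therefore the set
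$$\mathcal T=\{t\ge1:D_t\le\bar D,\ s_t\ge\eta_1\}$$
has lower density at least $\varrho$.

For $t\in\mathcal T$, a translate of $\pi_t$ has the form $\rho*\mathcal N(0,\Pi)$. Here $\rho$ is supported in $[-\bar D,\bar D]$ and has variance at least $\eta_1^2$, and $\Pi$ lies in a fixed compact interval. This family is compact in total variation. It contains no Gaussian, since otherwise $\rho$ would be a nondegenerate Gaussian. Its distance from the closed family of Gaussian laws is therefore positive. This proves the second claim.

*Step 4: concentration at the endpoints.* For $t\in\mathcal T$, the number $\xi_t$ is bounded below. So (17) gives $W_t\to\infty$. Write the exponent in (15) as $W_t(u-u_*)^2/2+\text{const}$, and fix a small $r>0$.

Suppose $u_*\le(u_-+u_+)/2$. The exponent on $[u_+-r/2,u_+]$ then exceeds its maximum on $[u_-+r,u_+-r]$ by at least $W_tr^2/8$. Hence
$$\mu_t\big([u_-+r,u_+-r]\big)\le\frac{e^{-W_tr^2/8}}{\mu([u_+-r/2,u_+])}.$$
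The other case is symmetric, so the left side tends to zero. Move each $u$ to the nearer endpoint, and let $\alpha_t$ be the resulting mass at $u_-$. Then $\|\pi_t-\hat\pi_t\|_{\rm TV}\le D_t\cdot o(1)$, and (18) gives the first claim. ∎

## 6 Conclusion

For bounded perturbations of a linear model, admissible data and an attracting steady state below the $H_\infty$ limit, the robust sigma point filter approximates the exact minimax filter uniformly in time precisely when its covariance is the smallest Riccati solution. For stable scalar models this is the explicit condition $c<c_*$ of (14). Beyond it, the exact least favorable density of the linear scalar model with the priors of Theorem 3 is, in time average, a two-component mixture that no Gaussian can follow.

These results compare the two filters as solutions of the stepwise game (2). They do not rank their errors under a particular true model. The borderline case $\bar\theta=\theta_\infty$, unbounded nonlinearities, and the long-run form of the exact filter in higher dimension remain open.
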